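# Patching Learned Reachability Functions: Whole-Trajectory Guarantees with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NeuReach method of Sun and Mitra trains a neural network that maps an initial set and a time to an approximate reachable set. Its correctness theorem bounds the error at one random time, at rate $N^{-1/2}$, in terms of a margin and a Lipschitz constant. We show that any trained network can be enlarged slightly so that it satisfies a stronger guarantee. Suppose that the networks of mean volume at most $V$ have VC dimension $d$, and that the trained one misses a fraction $\hat L$ of $N$ training trajectories. After adding volume at most $\gamma V$, the probability that a fresh trajectory *ever* leaves the predicted tube is at most $\hat L+O(\sqrt{\hat L\Delta/N}+\Delta/N)$ with confidence $1-\delta$, where $\Delta=d\ln(e/\gamma)+\ln(1/\delta)$. The bound involves no margin, Lipschitz constant, horizon or time step. When the class contains a true over-approximation, $\Theta(\Delta/\epsilon)$ random simulations are sufficient, and in the worst case necessary, for error $\epsilon$ at volume $(1+\gamma)V$ with $\gamma$ small.

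**Keywords:** Reachability analysis · Sample complexity · Minimum volume sets

## 1 Introduction

A monitor or planner queries the reachable sets of one system many times, so it is attractive to learn the answers to all queries in advance. Sun and Mitra [21] do this with a network that outputs an ellipsoid for each initial set and time. Their Theorem 1 states that, with probability $1-\delta$ over $N$ independent training points,

$$
\text{error}\le \text{empirical truncated hinge loss}+\frac{12}{\alpha}L_g\sqrt{\frac pN}+\sqrt{\frac{\ln(2/\delta)}{2N}}. \tag{1}
$$

Here $p$ is the number of weights, $\alpha$ is the hinge margin (by default $0.001$), and $L_g$ is a Lipschitz constant with respect to the weights.

This leaves several gaps. The error in (1) concerns a single random time, whereas safety concerns all times. The rate remains $N^{-1/2}$ even when the training data are fitted perfectly. The training points must be independent, although the tool extracts many from each initial set. Finally, the theorem does not address conservatism.

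We address these gaps with a *patching* step that follows training. It works for any training algorithm and adds an arbitrarily small, prescribed volume. Some such step is unavoidable: a network can contain every training trajectory and still miss a constant fraction of fresh ones.

**Contributions.** (1) We bound the whole-trajectory error of the patched function by the training error of the network, with coefficient one, plus a remainder that is free of $\alpha$, $L_g$, the horizon and $\log N$ (Theorem 1). The remainder is of order $1/N$ at zero training error. (2) The same theorem controls volume: a relative slack $\gamma$ costs only a factor $\ln(e/\gamma)$ on the dimension. (3) We prove a matching lower bound for the case of zero training error, valid for all learners (Theorem 2). This determines the trade-off between accuracy, conservatism and the number of random simulations up to absolute constants.

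## 2 Related work

**Data-driven reachability analysis.** Scenario optimization gives fast a priori rates for convex programs [5,6], and network training is not convex. Holdout and conformal methods apply to networks [13]; see [7] for a recent comparison. A holdout test measures the error without ensuring that it is small. Conformal rescaling ensures small error but can nearly double the volume on systems where our patch adds almost none (Section 5.2). Liu et al. [15] prove minimax bounds for a different criterion, the Hausdorff distance.

**Minimum volume sets.** Scott and Nowak [20] control both mass and volume over VC classes, and Gao et al. [8] study volume optimality in conformal prediction. Their observations are single points. For observations consisting of $T$ points, uniform convergence replaces $d$ by $O(d\log T)$ [19], which gives nothing in continuous time.

**Robust learning.** Containing a trajectory is like classifying every perturbation of an example correctly. In that model, learners confined to the class can fail [18]. Montasser [17] recently obtained realizable error $O((d+\ln(1/\delta))/N)$ by bagging, and Hanneke and Shaeiri [9] obtained the optimal VC rates. For ordinary classification, the optimal first-order agnostic rate is due to Mathiasen, Qian and Zhivotovskiy [16].

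The results in [9,17] are the closest to ours. They impose no volume constraint, but a majority of sets of volume $V$ has volume at most $2V$. Thus [17] already implies a horizon-free rate at *twice* the volume when a perfect network exists. To our knowledge, the factor $1+\gamma$, its sharp cost, and the guarantee relative to an arbitrary trained network are new.

Our voting step is a variant of the bagging in [9,17], with the prefix averaging of [1], and we claim no novelty for it. We also use learning from nets [4], compression-style counting of subsamples [12,14], and chaining. The lower bound develops the coupon-collector idea familiar from [2].

## 3 Problem setup and an overview of the method

As in [21], a simulator $\xi(x_0,t)\in\mathbb R^n$ returns the state, or the outputs of interest, at time $t$. Initial sets, times and initial states are drawn as $\mathcal X_0\sim P_1$, $t\sim P_2$ and $x_0\sim\mathcal D(\mathcal X_0)$. Predictions are centered at $c(\mathcal X_0,t)=\xi(\mathbb E[\mathcal D(\mathcal X_0)],t)$.

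Let $Z$ be the space of triples $(\mathcal X_0,t,y)$ with $y\in\mathbb R^n$. We identify a measurable $B\subseteq Z$ with the reachability function
$$(\mathcal X_0,t)\mapsto c(\mathcal X_0,t)+\{y:(\mathcal X_0,t,y)\in B\}.$$
Its mean volume is $\mu(B)$, where $\mu=P_1\times P_2\times\mathrm{Lebesgue}$. A matrix-valued network $C_\theta$ defines the set $h_\theta=\{(\mathcal X_0,t,y):\|C_\theta(\mathcal X_0,t)y\|_2\le1\}$.

**Observations and error.** An *observation* is a random set $A\subseteq Z$ with law $P$. We say that $B$ *misses* $A$ if $A\not\subseteq B$. For a law $Q$, write $\mathrm{err}_Q(B)=Q(A\not\subseteq B)$, and let $\mathrm{err}=\mathrm{err}_P$. Three cases are of interest.

(i) *Points.* $A$ consists of one triple $(\mathcal X_0,t,\xi(x_0,t)-c(\mathcal X_0,t))$. Then $\mathrm{err}$ is the error in (1).

(ii) *Trajectories.* $A$ consists of these triples for all $t$ in the time domain, which may be a grid or an interval.

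(iii) *Batches.* $A$ consists of all triples that NeuReach generates from one sampled initial set. These batches are independent, although their points are not.

In cases (ii) and (iii), $\mathrm{err}$ is an upper bound on the error in (1).

**The class.** Fix a volume budget $0<V<\infty$. Assume that $H=\{h_\theta:\mu(h_\theta)\le V\}$ is nonempty and has VC dimension at most $d$, where $d\ge1$. This assumption replaces the Lipschitz assumption of [21]. It concerns subsets of $Z$ and does not involve the dynamics. Any architecture with $p$ weights of $b$ bits has $d\le bp$. Fixed-depth ReLU networks have $d=O(p\log p)$ at any precision, by the bounds for piecewise polynomial networks in [3].

For measurability, we take $H$ countable (for example, rational weights) and fix an enumeration. Every set our method constructs is a finite Boolean combination $B$ of members of $H$. We assume that $\{A\subseteq B\}$ is an event for such $B$. For a Borel simulator this holds on the completed probability space.

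**Overview.** A vote among networks gives an accurate region of volume at most $4V$. Inside this region, $H$ has a small net. A second vote, restricted to networks near one net element, then adds almost no volume to the trained network. We repeat this on the observations that remain uncovered.

## 4 Design of the patch

Throughout, $O(\cdot)$ hides only absolute constants.

### 4.1 Accuracy by voting

Let $G\subseteq H$ be nonempty. Given observations $A_1,\dots,A_s$ and $I\subseteq[s]$, let $h_I$ be the first member of $G$ that misses the fewest $A_i$ with $i\in I$. Let $\mathrm{Bag}_G(A_1,\dots,A_s)$ consist of the points that lie in $h_I$ for at least half of all subsets $I$. This set does not depend on the order of the observations.

Given $2m$ observations, put $B_s=\mathrm{Bag}_G(A_1,\dots,A_s)$ for $m\le s<2m$. Let $\mathrm{Vote}_G$ consist of the points that lie in at least half of these $m$ sets. Two applications of Markov's inequality give, for every measure $\nu$ on $Z$,

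$$\nu(\mathrm{Vote}_G)\le4\sup_{h\in G}\nu(h). \tag{2}$$

**Lemma 1.** *Suppose that some $h\in G$ misses at most $k$ of $A_1,\dots,A_s$. Then at most $7k+60d$ indices $i$ satisfy $A_i\not\subseteq\mathrm{Bag}_G((A_l)_{l\ne i})$.*

*Proof.* Let $\Lambda$ be the set of these indices and $b=|\Lambda|$. We may assume $b\ge d$. For each $i\in\Lambda$, choose $z_i\in A_i$ outside $\mathrm{Bag}_G((A_l)_{l\ne i})$. Draw $I\subseteq[s]$ uniformly and put $\Gamma(I)=\{i\in\Lambda:z_i\notin h_I\}$.

Given $i\notin I$, the event $z_i\notin h_I$ has probability at least $1/2$. Hence $\mathbb E|\Gamma(I)\setminus I|\ge b/4$. On $I$, the set $h_I$ misses no more observations than $h$ does, so $\mathbb E|\Gamma(I)\cap I|\le k/2$.

For each fixed $\Gamma$, the variable $(3/2)^{|\Gamma\setminus I|}(1/2)^{|\Gamma\cap I|}$ has mean one. By Sauer's lemma, $\Gamma(I)$ takes at most $(eb/d)^d$ values. Summing over them gives
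$$\mathbb E\big[(3/2)^{|\Gamma(I)\setminus I|}(1/2)^{|\Gamma(I)\cap I|}\big]\le(eb/d)^d.$$
Jensen's inequality and $\ln(ex)\le x/20+3$ now yield
$$\frac b4\ln\frac32-\frac k2\ln2\le d\ln\frac{eb}d\le\frac b{20}+3d.$$
The left side is at least $b/10-0.35k$, and the claim follows. □

**Lemma 2.** *Fix $G$, $h\in G$ and $\tau>0$, and let $A_1,\dots,A_{2m}$ be i.i.d. with law $Q$. With probability at least $1-3e^{-\tau}$,*
$$\mathrm{err}_Q(\mathrm{Vote}_G)\le240\Big(\mathrm{err}_Q(h)+\frac{d+\tau}m\Big).$$

*Proof.* We use the two-martingale argument of [1]. Let $\eta=\mathrm{err}_Q(h)$, and let $k$ be the number of observations missed by $h$. Since $\mathbb E\,2^k\le e^{2m\eta}$, we have $k\le3m\eta+2\tau$ except with probability $e^{-\tau}$.

For $m\le s<2m$, let $Y_s$ be the indicator of $A_{s+1}\not\subseteq B_s$, and put $Y=\sum_sY_s$. Condition on the unordered sample. This fixes $k$ and leaves the order uniform. The entries in positions $s+2,\dots,2m$ determine every $Y_l$ with $l>s$. Given these entries, $A_{s+1}$ is uniform among the remaining $s+1$ observations. By Lemma 1, the conditional mean of $Y_s$ is at most $(7k+60d)/m$.

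Iterating shows that the mean of $2^Y$, given the unordered sample, is at most $e^{7k+60d}$. Thus $Y\ln2\le7k+60d+\tau$ except with probability $e^{-\tau}$.

Now remove the conditioning and let $\pi_s=\mathrm{err}_Q(B_s)$. We have $\mathbb E[2^{-Y_s}\mid A_1,\dots,A_s]=1-\pi_s/2\le e^{-\pi_s/2}$. So $2^{-Y}\exp(\sum_s\pi_s/2)$ has mean at most one, and $\sum_s\pi_s\le2(Y\ln2+\tau)$ except with probability $e^{-\tau}$.

Together, the three bounds give $\sum_s\pi_s\le42m\eta+120d+32\tau$. An observation missed by $\mathrm{Vote}_G$ is missed by more than half of the $B_s$. Hence $\mathrm{err}_Q(\mathrm{Vote}_G)\le(2/m)\sum_s\pi_s$. □

### 4.2 Controlling the added volume

Given a sequence $a$ of $4m$ observations, a set $h\in H$ and $\beta\in(0,1]$, define $\mathrm{Fit}(a;h,\beta)$ as follows.

1. Let $W$ be $\mathrm{Vote}_H$ on the first half of $a$. Put $\mathrm{dist}(g,g')=\mu((g\triangle g')\cap W)$.
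2. Go through $H$ in order, retaining each set whose distance from all previously retained sets exceeds $\beta V/8$.
3. Let $g$ be the first retained set with $\mathrm{dist}(g,h)\le\beta V/8$. Put $G=\{h'\in H:\mathrm{dist}(h',g)\le\beta V/8\}$.
4. Return $W\cap W'$, where $W'$ is $\mathrm{Vote}_G$ on the second half of $a$.

**Lemma 3.** *Let $F=\mathrm{Fit}(a;h,\beta)$.*

*(a) Always, $\mu(F\setminus h)\le\beta V$.*

*(b) For fixed $a$ and $\beta$, the set $F$ takes at most $(1000/\beta)^d$ values as $h$ ranges over $H$.*

*(c) If $h$ is fixed and $a$ is i.i.d. with law $Q$, then with probability at least $1-6e^{-\tau}$,*
$$\mathrm{err}_Q(F)\le480\Big(\mathrm{err}_Q(h)+\frac{d+\tau}m\Big).$$

*Proof.* (a) Let $\nu$ be the restriction of $\mu$ to $W\setminus h$. Each $h'\in G$ has $\nu(h')\le\mathrm{dist}(h',h)\le\beta V/4$. By (2), $\mu(F\setminus h)=\nu(W')\le\beta V$.

(b) The output depends on $h$ only through $g$. If $\mu(W)=0$, only one set is retained. Otherwise, $\mu(W)\le4V$ by (2), so the retained sets are $\beta/32$-separated under the normalized restriction of $\mu$ to $W$. Haussler's theorem [10] states that, under any probability measure, an $\varepsilon$-separated family of VC dimension at most $d$ has at most $e(d+1)(2e/\varepsilon)^d$ members. For $\varepsilon=\beta/32$, this is at most $(1000/\beta)^d$.

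(c) Apply Lemma 2 to $W$. Then condition on the first half of $a$, which fixes $G\ni h$, and apply it to $W'$. The error of $W\cap W'$ is at most the sum of the two errors. □

**The patching procedure.** The inputs are the training observations $S=(A_1,\dots,A_N)$, a trained network $\hat h\in H$, and parameters $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. Let $\hat P$ be the empirical law of $S$, and put
$$\hat L=\mathrm{err}_{\hat P}(\hat h),\qquad \Delta=d\ln(e/\gamma)+\ln(1/\delta).$$
Let $J$ be the least nonnegative integer with $4^J\ge1+\hat LN/\Delta$. For $j\ge0$, set
$$\tau_j=\ln(1/\delta)+j+3,\qquad m_j=\lceil960(d+\tau_j)\rceil,\qquad r_j=2^{j+4}m_j,$$
$$\beta_j=\gamma2^{-j-1},\qquad n_j=\Big\lfloor\frac N{4(j+1)^2}\Big\rfloor.$$
Note that $d+\tau_j\le4\Delta(j+1)$ and $m_j\le4000\Delta(j+1)$. If $N<16$, return $\hat R=\hat h$. Otherwise proceed as follows.

1. For each $j\ge0$, form *block $j$* by drawing $n_j$ indices uniformly and independently from $[N]$ and listing the corresponding observations. These draws are independent of $(S,\hat h)$.
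2. *Stage 0.* Let $F_0=\mathrm{Fit}(a;\hat h,\beta_0)$, where $a$ consists of the first $4\lfloor N/16\rfloor$ entries of block 0.
3. *Stage $j$, for $j=1,\dots,J$.* List the first $r_j$ entries of block $j$ that $F_{j-1}$ misses, or all of them if there are fewer. If at least $4m_j$ listed entries are contained in $\hat h$, let $a$ be the first $4m_j$ of them and put $F_j=F_{j-1}\cup\mathrm{Fit}(a;\hat h,\beta_j)$. Otherwise put $F_j=F_{j-1}$.
4. Return $\hat R=\hat h\cup F_J$.

No further simulations are used. If $\hat L=0$, only stage 0 is run.

### 4.3 Probabilistic correctness of the patch

**Theorem 1.** *Let $S$ consist of $N$ i.i.d. observations with any law $P$, and let $\hat h\in H$ be obtained from $S$ by any training algorithm. The patched function always satisfies*
$$\hat h\subseteq\hat R,\qquad\mu(\hat R)\le\mu(\hat h)+\gamma V.$$
*With probability at least $1-\delta$,*
$$\mathrm{err}(\hat R)\le\hat L+c_1\left(\sqrt{\frac{\hat L\,\Delta}N}+\frac\Delta N\right), \tag{3}$$
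*where $c_1$ is an absolute constant.*

For point observations, $\hat L$ is at most the truncated hinge loss in (1). At fixed $\gamma$, the remainder in (3) is of order at most $N^{-1/2}$, and it improves to $N^{-1}$ as $\hat L$ falls. For trajectories, (3) covers all times at once.

The proof cannot use uniform convergence, since the events $\{A\not\subseteq h\}$ may have unbounded VC dimension even when $d=1$. Instead, we show that each stage depends only weakly on $\hat h$, so that the observations never drawn into a block can validate it.

*Proof.* The volume bound follows from Lemma 3(a) and $\sum_j\beta_j=\gamma$. For (3), we may assume $N\ge16$ by taking $c_1\ge16$. Put
$$\lambda=10^7(\hat L+\Delta/N),\qquad e_j=\hat P(A\subseteq\hat h,\ A\not\subseteq F_j).$$
It suffices to show that $\mathrm{err}(F_J)\le\hat L+O(\sqrt{\lambda\Delta/N})$.

*Step 1: progress on the training set.* Condition on $(S,\hat h)$. The blocks are then independent i.i.d. sequences with law $\hat P$. We claim that
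$$\mathrm{err}_{\hat P}(F_0)\le\lambda,\qquad e_j\le\lambda2^{-j}\quad(0\le j\le J), \tag{4}$$
except with probability $6e^{-\tau_0}+8\sum_{j\ge1}e^{-\tau_j}$.

Since $\lfloor N/16\rfloor\ge N/32$, Lemma 3(c) gives $e_0\le\mathrm{err}_{\hat P}(F_0)\le480(\hat L+128\Delta/N)\le\lambda$, except with probability $6e^{-\tau_0}$.

Let $1\le j\le J$. Condition also on the earlier blocks, and suppose $e_{j-1}\le\lambda2^{-j+1}$. As $e_j\le e_{j-1}$, we need only treat the case $e_{j-1}>\lambda2^{-j}$. Extend block $j$ to an infinite i.i.d. stream. Call an entry *useful* if it is contained in $\hat h$ and missed by $F_{j-1}$.

The definition of $J$ gives $N\lambda>10^7\,4^{j-1}\Delta$. Using $2^j\ge(j+1)^3/8$, the expected number of useful entries in the block is
$$n_je_{j-1}\ge\frac{10^7\,2^j\Delta}{16(j+1)^2}-1\ge32000\,\Delta(j+1)\ge8m_j.$$
An entry missed by $F_{j-1}$ is useful with probability at least $e_{j-1}/(\hat L+e_{j-1})\ge2^{-j-1}$, because $\hat L\le\lambda$. So the first $r_j$ missed entries of the stream also contain at least $8m_j$ useful entries in expectation.

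By Chernoff's bound, both counts are at least $4m_j$ except with probability $2e^{-m_j}\le2e^{-\tau_j}$. In that case, stage $j$ applies Fit to exactly the first $4m_j$ useful entries of the stream.

Without conditioning on these counts, the useful entries of the stream are i.i.d. with law $Q=\hat P(\cdot\mid\text{useful})$, and $\mathrm{err}_Q(\hat h)=0$. By Lemma 3(c), Fit on the first $4m_j$ of them has $Q$-error at most $480(d+\tau_j)/m_j\le1/2$, except with probability $6e^{-\tau_j}$. When all three events hold, $e_j\le e_{j-1}/2$. This proves the claim.

*Step 2: counting possible patches.* Fix only the drawn indices and the observations at those indices. For each $j\ge0$, let $\mathcal T_j$ be the set of tuples $(F_0,\dots,F_j)$ obtained by running stages $0,\dots,j$ with an arbitrary $h\in H$ in place of $\hat h$, ignoring the stopping index $J$.

Lemma 3(b) gives $\ln|\mathcal T_0|=O(\Delta)$. For $j\ge1$, the list in stage $j$ is determined by $F_{j-1}$. The stage either does nothing, or selects $4m_j$ listed entries and one of the possible outputs of Fit. Therefore
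$$\frac{|\mathcal T_j|}{|\mathcal T_{j-1}|}\le1+\binom{r_j}{4m_j}\Big(\frac{1000}{\beta_j}\Big)^d\le1+(e2^{j+2})^{4m_j}\Big(\frac{1000}{\beta_j}\Big)^d.$$
The logarithm of the right side is $O(\Delta(j+1)^2)$. Hence $\ln|\mathcal T_j|=O(\Delta(j+1)^3)$.

*Step 3: validation.* For the mean $\hat\pi$ of $l$ independent Bernoulli$(\pi)$ variables,
$$\Pr\big[|\sqrt{\hat\pi}-\sqrt\pi|\ge s\big]\le2e^{-ls^2}. \tag{5}$$
This follows from Chernoff's bound and $\mathrm{KL}(x\|\pi)\ge(\sqrt x-\sqrt\pi)^2$. It also holds for sampling without replacement, since the moment generating function is then no larger [11, Theorem 4].

Let $U$ be the set of indices never drawn, and let $P_U$ be the empirical law of $(A_i)_{i\in U}$. Since $\sum_jn_j\le N/2$, we have $|U|\ge N/2$ and $P_U\le2\hat P$. To a tuple in $\mathcal T_j$ attach the event $E_j$, where
$$E_0=\{A\not\subseteq F_0\},\qquad E_j=\{A\subseteq F_j,\ A\not\subseteq F_{j-1}\}\quad(j\ge1).$$

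Under the conditioning of Step 2, the families $\mathcal T_j$ are fixed and $(A_i)_{i\in U}$ are i.i.d. with law $P$. Apply (5) and a union bound. Except with probability $2\sum_{j\ge0}e^{-\tau_j}$, every tuple in every $\mathcal T_j$ satisfies
$$\big|\sqrt{P(E_j)}-\sqrt{P_U(E_j)}\big|\le s_j:=\sqrt{\frac{2(\ln|\mathcal T_j|+\tau_j)}N}=O\Big((j+1)^{3/2}\sqrt{\Delta/N}\Big). \tag{6}$$
This includes the tuples produced by $\hat h$, however $\hat h$ depends on $S$.

Separately, given $(S,\hat h)$ and $|U|$, the set $U$ is a uniform subset of $[N]$ of that size. By (5) without replacement, except with probability $2e^{-\tau_0}$,
$$P_U(A\not\subseteq\hat h)\le\Big(\sqrt{\hat L}+\sqrt{2\tau_0/N}\Big)^2=\hat L+O\big(\sqrt{\lambda\Delta/N}\big). \tag{7}$$
The total failure probability of (4), (6) and (7) is at most $10\sum_{j\ge0}e^{-\tau_j}<\delta$. Assume from now on that all three hold.

*Step 4: summing the stages.* The sets $F_j$ increase, so
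$$\mathrm{err}(F_J)=P(E_0)-\sum_{j=1}^JP(E_j).$$
By (4), $P_U(E_0)\le2\lambda$. Thus (6) gives $P(E_0)\le P_U(E_0)+2s_0\sqrt{2\lambda}+s_0^2$.

For $1\le j\le J$, let $a_j=P_U(E_j\cap\{A\subseteq\hat h\})$. Then $a_j\le2e_{j-1}\le4\lambda2^{-j}$, and (6) gives
$$P(E_j)\ge\max\{0,\sqrt{a_j}-s_j\}^2\ge a_j-2s_j\sqrt{a_j}.$$
The $a_j$ telescope:
$$P_U(E_0)-\sum_{j=1}^Ja_j\le P_U(A\not\subseteq\hat h)+P_U(A\subseteq\hat h,\ A\not\subseteq F_J)\le P_U(A\not\subseteq\hat h)+2\lambda2^{-J}.$$
Combining these inequalities,
$$\mathrm{err}(F_J)\le P_U(A\not\subseteq\hat h)+2\lambda2^{-J}+2s_0\sqrt{2\lambda}+s_0^2+4\sqrt\lambda\sum_{j\ge1}s_j2^{-j/2}.$$
The first term is bounded by (7). The second is $O(\sqrt{\lambda\Delta/N})$ by the choice of $J$. So are the others, because $\Delta/N\le\lambda$ and $\sum_j(j+1)^{3/2}2^{-j/2}<\infty$. □

**Corollary 1.** *Suppose that some member of $H$ has zero error, and that $\hat h$ minimizes the training error over $H$. Then $\mu(\hat R)\le(1+\gamma)V$, and $N\ge c_1\Delta/\epsilon$ ensures $\mathrm{err}(\hat R)\le\epsilon$ with probability at least $1-\delta$.*

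*Proof.* Almost surely $\hat L=0$. □

## 5 Worst-case evaluation

We now show that Corollary 1 is optimal in $d$, $\gamma$, $\epsilon$ and $\delta$ simultaneously.

### 5.1 Hard systems

Fix $d\ge1$ and $0<\gamma\le2^{-24}$. Let $M=\lfloor1/(4\gamma)\rfloor\ge2^{22}$ and $T=dM$. Let $P_2$ be uniform on the times $\{1,\dots,T\}$, which we split into $d$ windows of $M$ times each. Let $u=\{u_1,\dots,u_d\}$ contain one time from each window.

**Dynamics.** There is one initial set, $[-1,1]^{T+1}$, and $x_0=(v_0,\dots,v_T)$ is uniform on it. For $q\in(0,1/2]$, let $f_q$ be the odd piecewise linear function interpolating $(0,0)$, $(1-q,1/2)$ and $(1,1)$. For $\rho\in(0,1]$, the system $(u,q,\rho)$ stores $x_0$, runs a clock, and has the scalar output
$$\xi(x_0,t)=\begin{cases}0,&|v_0|>\rho,\\ v_t/2,&|v_0|\le\rho,\ t\in u,\\ f_q(v_t),&|v_0|\le\rho,\ t\notin u.\end{cases}$$
The center trajectory is zero. The variable $f_q(v_t)$ has density $1-q$ on $[-1/2,1/2]$ and density $q$ on the rest of $[-1,1]$.

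**Networks.** Let $H$ consist of the sets $h_u$ defined by the ReLU networks
$$C_u(t)=1+\sum_{i=1}^d\max\{0,1-|t-u_i|\}.$$
The predicted radius is $1/2$ at the times in $u$ and $1$ at other times. Every $h_u$ has volume $V=2-1/M$ and has zero error on the systems $(u,q,\rho)$.

The VC dimension is at most $d$. Indeed, the points of a shattered set must have $1/2<|y|\le1$. Two such points in one window either always receive the same label or are never both excluded.

### 5.2 Lower bounds

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. Let $N\ge1$ and $\delta\in(0,1/2]$. Consider any learner, possibly randomized, that maps $N$ i.i.d. observations to a measurable set $B\subseteq Z$.*

*(a) For trajectory observations, there is a system above on which, with probability greater than $\delta$,*
$$\mu(B)>(1+\gamma)V\quad\text{or}\quad\mathrm{err}(B)\ge c_2\min\{1,\Delta/N\}.$$

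*(b) For point observations and $N\ge T\ln M$, there is a system above on which, with probability at least $3/4$,*
$$\mu(B)>(1+\gamma)V\quad\text{or}\quad\mathrm{err}(B)\ge c_2\,d\ln(e/\gamma)/N.$$

Part (a) and Corollary 1 show that, for $\gamma\le2^{-24}$ and $\epsilon<c_2$, the worst-case sample complexity over classes of VC dimension $d$ that contain a true over-approximation is
$$\Theta\left(\frac{d\ln(1/\gamma)+\ln(1/\delta)}\epsilon\right).$$
Part (b) shows that the factor $\ln(1/\gamma)$ is needed even for the error measure of [21].

*Proof.* Draw $u$ uniformly. By averaging, it suffices to prove the probability bounds for this random $u$.

Call $B$ *tight* if $\mu(B)\le(1+\gamma)V$. For tight $B$, the lengths of the parts of $[-1,1]$ that $B$ omits at times $1,\dots,T$ sum to at least
$$2T-(1+\gamma)(2T-d)\ge d-2\gamma T\ge d/2.$$
Scale these lengths down to numbers $w_t\in[0,2]$ with sum exactly $d/2$. If $B$ is not tight, put $w_t=0$ for all $t$.

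Suppose that $B$ is tight and $\sum_{t\in u}w_t\le d/4$, so that $\sum_{t\notin u}w_t\ge d/4$. Given $|v_0|\le\rho$, the outputs at times outside $u$ are independent and have density at least $q$ on $[-1,1]$. Therefore
$$\mathrm{err}(B)\ge\rho(1-e^{-qd/4})\ \text{ for trajectories},\qquad \mathrm{err}(B)\ge\frac{\rho qd}{4T}\ \text{ for points}. \tag{8}$$

*The dimension term.* Let $N_t$ be the number of outputs observed at time $t$. Put $\bar N=N$ for trajectories and $\bar N=128N/T$ for points. In both cases $\Pr[N_t>\bar N]\le1/128$, and the observed times are independent of $u$. Take
$$\rho=1,\qquad q=\min\Big\{\frac12,\frac{\ln M}{4\bar N}\Big\}.$$
Then $(1-q)^{-\bar N}\le e^{2q\bar N}\le\sqrt M$.

We bound $\mathbb E\sum_iw_{u_i}$ in three parts. Let $\Omega_i$ be the sum of $w_t$ over window $i$. At most $d/64$ windows have $\Omega_i>32$, and they contribute at most $d/32$. Windows with $N_{u_i}>\bar N$ contribute at most $d/64$ in expectation.

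For the remaining part, fix $i$ and the special times of the other windows. Write $\mathbb E_t$ for expectation when $u_i=t$, and $\mathbb E_\varnothing$ for expectation in the auxiliary system with no special time in window $i$. The two laws of the data differ only at time $t$. The likelihood ratio of the first to the second is at most $(1-q)^{-N_t}$. Summing over $t$ in window $i$,
$$\frac1M\sum_t\mathbb E_t\big[w_t\mathbf 1\{\Omega_i\le32,\ N_t\le\bar N\}\big]\le\frac{\sqrt M}M\,\mathbb E_\varnothing\big[\Omega_i\mathbf 1\{\Omega_i\le32\}\big]\le\frac{32}{\sqrt M}\le\frac1{64}.$$

Altogether, $\mathbb E\sum_{t\in u}w_t\le d/16$. By Markov's inequality, with probability at least $3/4$, either $B$ is not tight or (8) holds. For points with $N\ge T\ln M$, the bound in (8) equals $d\ln M/(2048N)$. Since $\ln M\ge\frac12\ln(e/\gamma)$, this proves (b). For trajectories, it is at least a constant times $\min\{1,d\ln(e/\gamma)/N\}$.

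*The confidence term.* For trajectories, now take
$$q=\frac12,\qquad\rho=\min\Big\{\frac12,\frac{\ln(1/\delta)}{4N}\Big\}.$$
With probability $(1-\rho)^N\ge\sqrt\delta$, all $N$ initial states have $|v_0|>\rho$. Given this event, $u$ is uniform and independent of $B$, so $\sum_{t\in u}w_t$ has mean at most $d/(2M)\le d/16$. Thus, with probability at least $\frac34\sqrt\delta>\delta$, either $B$ is not tight or $\mathrm{err}(B)\ge\rho(1-e^{-1/8})$.

Choosing the construction that corresponds to the larger term of $\Delta$ proves (a). □

**Comparison with the unpatched network.** Take $M\ge\max\{2^{22},e^{2N}\}$ in the first construction, so that $q=1/2$. Every member of $H$ is tight. Hence any training algorithm with output in $H$ has, for some $u$, trajectory error at least $1-e^{-d/8}$ with probability at least $3/4$. This includes algorithms with $\hat L=0$. So (3) is false for $\hat h$ itself.

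**Comparison with conformal rescaling.** On that event, the trained network has radius $1/2$ at a time when the output is uniform on $[-1,1]$. Multiplying all radii by $s$ leaves error at least $1-s/2$. Reaching error $\epsilon$ in this way therefore requires volume at least $(2-2\epsilon)V$. On the same system, patching a network with $\hat L=0$ achieves volume $1.01V$ and error $O((d+\ln(1/\delta))/N)$.

## 6 Conclusion

Any trained reachability function from a VC class can be enlarged by volume $\gamma V$ so that its training error controls its error on entire trajectories. When the class contains a true over-approximation, the resulting sample complexity is optimal, and the cost of tightness is logarithmic in $1/\gamma$.

The result is statistical. Our procedure uses exact minimization and exponentially large votes, and its constants are not tuned for numerical use. Its outputs are finite unions of intersections of concentric ellipsoids, and their volume is controlled on average over queries. The lower bound concerns randomly sampled simulations, and we do not claim that the square-root term in (3) is optimal for every $\gamma$. Finding an efficient patch with the same guarantee remains open.
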